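# Equivalence of Congruential Multiple Context-Free Grammars Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark showed that congruential multiple context-free grammars can be learned from membership and equivalence queries. Kanazawa and Kappé proved that equivalence and syntactic congruence are decidable for the context-free grammars in this class, and conjectured the same for the whole class. We prove their conjecture, with no restriction on dimension or rank. The theorem contains the decidability of equivalence both for NTS grammars and for deterministic multitape automata. It also gives a polynomial time learner for these languages whose teacher can be implemented by an algorithm.

## 1 Introduction

This paper concerns decision problems for multiple context-free grammars (MCFGs) [1], a mildly context-sensitive formalism in which nonterminals derive tuples of strings. An MCFG is *congruential* if any two tuples derived from the same nonterminal can replace each other in every string without affecting membership in the language. Extending work of Clark [2] on context-free grammars, Yoshinaka and Clark [3] showed that for fixed dimension and rank these grammars are learnable in polynomial time with Angluin's minimally adequate teacher [4].

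Such a teacher must compare grammars, and equivalence of arbitrary MCFGs is undecidable. It is therefore a basic question whether the learning targets can themselves be compared. In dimension one they can. Sénizergues [5] proved this for NTS grammars, Autebert and Boasson [6] for pre-NTS grammars, and Kanazawa and Kappé [7] for all congruential context-free grammars. The last two authors conjectured that their results extend to congruential MCFGs [7, Section 4]. They also asked how the teacher could be implemented, since the learner's hypotheses need not be congruential.

To decide whether strings $u$ and $v$ are congruent, the method of [6, 7] first shortens their contexts as far as the grammar allows. All further reductions then take place next to $u$ or $v$, and a deterministic one-turn pushdown automaton can perform them.

For tuples there are two obstacles. The first is that reductions take place at several sites together. This already includes the equivalence problem for deterministic multitape automata, which was open for three decades until Harju and Karhumäki [8] solved it. The second is that a tuple can set off reductions arbitrarily far away. Consider

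$$L_e=\{\,e^m\$w \mid w\in\{a,b,c,d\}^*,\ |w|_a=m,\ w\text{ has a factor }ca^nb^nd\text{ with }n\ge1\,\}.$$

The pairs $\langle e^n\$,a^nb^n\rangle$ with $n\ge1$ are all congruent. So a reduction at $\$$ may be coupled with any factor $aabb$ of $w$, and a finite automaton cannot tell which choice leads to a factor $ca^nb^nd$.

Our treatment of such distant reductions starts from the following observation.

**Lemma 1.** *If $\langle u,v\rangle\equiv_L\langle u',v'\rangle$, then $\langle u,v,v'\rangle\equiv_L\langle u,v',v\rangle$.*

Indeed, both triples are congruent to $\langle u',v',v'\rangle$. Thus in the presence of $u$ we may exchange $v$ and $v'$ while leaving $u$ alone. When $v'=\alpha v\gamma$, repeated exchanges gather the surplus into a single factor $\alpha^nv\gamma^n$. This eliminates one sort of distant reduction from a region of the string, and there are finitely many sorts.

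Between these steps we must compare two deterministic processes which consume several strings from both ends, and which may stop and pass the remainder to a simpler problem. We do this with linear recurrences over the group ring of an ordered group. The use of ordered groups comes from [8], and the use of Ore domains from Worrell [9].

The main result is that equivalence and congruence are decidable for all congruential MCFGs (Theorem 2). Section 2 fixes notation. Section 3 gives the decision procedure and its application to learning, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A *multiword* is a tuple $\boldsymbol y=\langle y_1,\dots,y_m\rangle$ of strings over $\Sigma$. Its *size* is $\|\boldsymbol y\|=\sum_i|y_i|$. For an interval $J$ of indices, $\boldsymbol y^J$ is the tuple of components with index in $J$.

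We use two symbols outside $\Sigma$, the *hole* $\Box$ and the *marker* $\#$. An *$m$-context* is a string $\mathsf x=x_0\Box x_1\cdots\Box x_m$ with $x_i\in(\Sigma\cup\{\#\})^*$, and $\mathsf x\odot\boldsymbol y=x_0y_1x_1\cdots y_mx_m$. An *occurrence* of $\boldsymbol y$ in a string is a choice of disjoint factors $y_1,\dots,y_m$ from left to right. We say that $\boldsymbol y$ occurs in $\langle w_1,\dots,w_n\rangle$ if it occurs in $w_1\#\cdots\#w_n$. A bar, as in $\bar w$ or $\bar Z$, erases markers.

For $L\subseteq\Sigma^*$, we write $\boldsymbol u\equiv_L\boldsymbol v$ if $\mathsf x\odot\boldsymbol u\in L\iff\mathsf x\odot\boldsymbol v\in L$ for all contexts $\mathsf x$.

Given finitely many regular sets, one can compute a morphism into a finite monoid that recognizes all of them. The image of a string is its *type* with respect to these sets. Replacing a factor by one of the same type preserves membership in each set.

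### 2.2 Multiple Context-Free Grammars

An MCFG $G$ has finitely many nonterminals $A$, each with a dimension $\dim(A)\ge1$. Some nonterminals of dimension 1 are initial. Rules have the form $A\to f(A_1,\dots,A_n)$, where $n$ is the *rank*. Each of the $\dim(A)$ components of the value of $f$ is a concatenation of terminals and components of the arguments.

As in [3], functions are linear regular, $\lambda$-free and non-permuting. That is, each component of each argument is used exactly once, no component of the value is empty, and the components of each argument keep their order. We write $\mathcal L(G,A)$ for the set of yields of derivation trees with root nonterminal $A$, and $\mathcal L(G)$ for the set of strings derived from initial nonterminals.

The yield of a node of a derivation tree has a distinguished occurrence in the yield of each ancestor. Incomparable nodes occupy disjoint positions. Let $p$ be the largest dimension in $G$, and let $s\ge2$ bound the rank plus the number of terminals of every rule. By taking a lowest node whose yield has size greater than $n$, we get for every $n\ge1$:

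$$\text{a tree whose yield has size}>n\text{ has a node whose yield has size in }(n,sn].\tag{1}$$

**Proposition 1 (Seki et al. [1]).** *Multiple context-free languages (MCFLs) are effectively closed under morphisms, inverse morphisms and intersection with regular sets, and hence under rational transductions. Their Parikh images are effectively semilinear.*

In particular we can decide whether an MCFL is empty, is finite, or equals a given finite set, and we can list a finite MCFL. We apply this to sets of multiwords by writing separators between the components.

### 2.3 Congruential Multiple Context-Free Grammars

**Definition 1 ([3]).** An MCFG $G$ is *congruential* if $\boldsymbol u\equiv_{\mathcal L(G)}\boldsymbol v$ for every nonterminal $A$ and all $\boldsymbol u,\boldsymbol v\in\mathcal L(G,A)$.

*Example 1.* The language $L_e$ has a congruential grammar with three nonterminals. The first derives the pairs $\langle e^n\$,a^nb^n\rangle$ with $n\ge1$. The second derives the pairs $\langle e^m\$,w\rangle$ with $e^m\$w\in L_e$, and the third concatenates these.

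*Example 2.* Take a deterministic $k$-tape automaton, in which each state reads from one tape. For each state $q$, let $A_q$ derive the multiwords $\langle\$_1v_1,\dots,\$_kv_k\rangle$ such that $(v_1,\dots,v_k)$ labels a path from the initial state to $q$. Here the $\$_i$ are new letters. For final $q$, the initial nonterminal concatenates the components and appends $\$_{k+1}$. By determinism, $(v_1x_1,\dots,v_kx_k)$ is accepted exactly when $(x_1,\dots,x_k)$ is accepted from $q$. So the grammar is congruential, and two automata are equivalent exactly when their grammars are.

### 2.4 Ordered Groups

Let $\mathrm{Aff}$ be the group, under composition, of maps $\xi\mapsto a\xi+r$ with $a,r\in\mathbb Q$ and $a>0$. The lexicographic order on $(a,r)$ is preserved by multiplication on either side.

Identify $\Sigma$ with the digits $0,\dots,|\Sigma|-1$ in base $\rho=|\Sigma|+1$. Define a morphism $\phi:\Sigma^*\to\mathrm{Aff}$ by $\phi(a)(\xi)=(a+\xi)/\rho$. Then $\phi(x)(\xi)=0.x+\rho^{-|x|}\xi$, which gives two facts.

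- (A1) On strings of a fixed length, $\phi$ is strictly increasing for the lexicographic order.
- (A2) If $v\ne\lambda$, then $\phi(y)\phi(v)\phi(y)^{-1}$ has a unique fixed point, whose standard base $\rho$ expansion is $0.yvvv\cdots$.

Let $\Gamma$ be a finite direct product of copies of $\mathrm{Aff}$ and of its opposite group, ordered lexicographically. The *leading element* of a nonzero member of the group ring $\mathbb Q[\Gamma]$ is the greatest group element in its support. The leading element of a product is the product of the leading elements.

**Proposition 2 (Tamari [10]; see [11, Theorem A.1]).** *If the rational group ring of an amenable group has no zero divisors, then it is an Ore domain.*

This applies to $\Gamma\times\mathbb Z^n$, which is solvable and ordered. Let $R=\mathbb Q[\Gamma][T_1,\dots,T_n]$, with central variables $T_j$. Passing to the skew field of fractions and clearing denominators shows that

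$$\text{any }N+1\text{ vectors in }R^N\text{ are left linearly dependent over }R.\tag{2}$$

## 3 Deciding Equivalence of Congruential Multiple Context-Free Grammars

Fix a congruential MCFG $G$ and let $L=\mathcal L(G)$. All constructions below are uniform in $G$. For a string $w$ that may contain markers, put $\chi(w)=1$ if $\bar w\in L$ and $\chi(w)=0$ otherwise.

Strings $w,w'$ are *$B$-neighbours* if $\bar w=\mathsf x\odot\boldsymbol a$ and $\bar w'=\mathsf x\odot\boldsymbol a'$, where $\boldsymbol a,\boldsymbol a'$ have size at most $B$ and belong to the same $\mathcal L(G,A)$. In that case $\chi(w)=\chi(w')$. Suppose that $w'$ arises from $w$ by a bounded number of specified edits. Then a finite automaton can check whether the two are $B$-neighbours: it guesses the replacement of $\boldsymbol a$ by $\boldsymbol a'$ and compares two strings with bounded lag.

### 3.1 Tests

We shall decide congruence relative to any regular set of contexts.

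**Definition 2.** A *test* is a triple $(X,\boldsymbol u,\boldsymbol v)$, where $X$ is a regular set of $m$-contexts and $\boldsymbol u,\boldsymbol v$ have $m$ components, possibly empty. It *holds* if $\chi(\mathsf x\odot\boldsymbol u)=\chi(\mathsf x\odot\boldsymbol v)$ for all $\mathsf x\in X$.

A *layout* is a regular set $Z\subseteq\#(\Sigma^*\#)^k$ with $k\ge1$. The $k$ places between consecutive markers are its *gaps*, and $Z_g$ is the set of contents of gap $g$. A test is *rooted in* $Z$ if $\overline{X\odot\boldsymbol u}\subseteq\bar Z$. It is *inside* $Z$ if both $X\odot\boldsymbol u$ and $X\odot\boldsymbol v$ are subsets of $Z$.

A test *reduces to* tests of some kind if an algorithm decides it after asking for the answers to finitely many tests of that kind.

**Lemma 2.** *A test rooted in a layout $Z$ reduces to tests inside $Z$.*

*Proof.* By replacing holes with several adjacent holes, and padding $\boldsymbol v$ with empty components, we may assume that each component of $\boldsymbol u$ has length at most 1. Replace $X$ by $\{\mathsf x\mid\bar{\mathsf x}\in\bar X,\ \mathsf x\odot\boldsymbol u\in Z\}$. This leaves $\bar X$ unchanged, so we may assume $X\odot\boldsymbol u\subseteq Z$.

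A *$B$-shortening* turns $\mathsf x\in X$ into $\mathsf x'\in X$ by replacing disjoint nonempty factors over $\Sigma$, of total length at most $B$, with strings over $\Sigma$ of smaller total length. We require $\mathsf x\odot\boldsymbol v$ and $\mathsf x'\odot\boldsymbol v$ to be $B$-neighbours. Let $X_B$ be the regular set of contexts in $X$ that have no $B$-shortening. We claim that for some $B$ the set

$$F_B=\{\,\mathsf x\in X_B\mid\chi(\mathsf x\odot\boldsymbol v)=1\,\}$$

is finite.

Consider a node in a derivation tree of $\overline{\mathsf x\odot\boldsymbol v}$, with $\mathsf x\in X$. Cut its components at the markers and at the borders of the components of $\boldsymbol v$. This gives boundedly many pieces, each coming from $\mathsf x$ or from $\boldsymbol v$. The *profile* of the node records its nonterminal and, for each component, the sequence of pieces. Pieces from $\boldsymbol v$ are recorded literally, and pieces from $\mathsf x$ by their type with respect to $X$.

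There are finitely many profiles. For each profile that is realized, fix one realization, and let $n\ge1$ bound their sizes. If $\overline{\mathsf x\odot\boldsymbol v}\in L$ is longer than $n$, then (1) gives a node of size in $(n,sn]$. Replacing its pieces from $\mathsf x$ by those of the fixed realization is an $sn$-shortening. This proves the claim. By Proposition 1 we can find such a $B$ by trying $B=1,2,\dots$.

Now the test holds if and only if

1. every $B$-shortening preserves $\chi(\mathsf x\odot\boldsymbol u)$, and
2. $\{\,\mathsf x\in X_B\mid\chi(\mathsf x\odot\boldsymbol u)=1\,\}=F_B$.

Both conditions are necessary because shortenings preserve $\chi(\mathsf x\odot\boldsymbol v)$. They are sufficient by induction on $|\mathsf x|$.

Condition 2 is decidable by Proposition 1. For condition 1, there are finitely many choices of the old factors, the new factors and their order among the holes. For each choice, put additional holes in place of the factors. The resulting contexts form a regular set, and the condition becomes a test. It is inside $Z$ because $\mathsf x$ and $\mathsf x'$ both belong to $X$. □

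### 3.2 Thin Languages

A regular set $W\subseteq\Sigma^*$ is *thin* if there are $b,c\ge1$ with the following property. No string of $W$ has more than $c$ pairwise disjoint occurrences of members of $\bigcup_A\mathcal L(G,A)$ of size greater than $b$.

**Lemma 3.** *From any test one can compute a thin $W$ and an equivalent test rooted in $\#W\#$.*

*Proof.* Let the test be $(X,\boldsymbol u,\boldsymbol v)$, with $m$ holes and with markers erased. Take types with respect to $X$. Compute $b\ge1$ such that each member of each $\mathcal L(G,A)$ has the same componentwise types as a member of $\mathcal L(G,A)$ of size at most $b$. This is a least fixed point computation on nonterminals paired with tuples of types.

Let $X_0$ consist of the contexts in $X$ in which no member of any $\mathcal L(G,A)$ with size in $(b,sb]$ occurs. Such an occurrence can always be replaced by a smaller one of the same types. This keeps the context in $X$ and preserves both values of $\chi$. So $(X_0,\boldsymbol u,\boldsymbol v)$ is equivalent to the given test.

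Put $W=X_0\odot\boldsymbol u$. By (1), an occurrence of a member of some $\mathcal L(G,A)$ of size greater than $b$ contains one of size in $(b,sb]$. In $\mathsf x\odot\boldsymbol u$ with $\mathsf x\in X_0$, the latter must use a letter of $\boldsymbol u$, or have a component passing across a hole filled with $\lambda$. At most $\|\boldsymbol u\|+m$ disjoint occurrences can do so. □

From now on $W$ is a fixed thin set with constants $b,c$. Let $\mathcal L_W(A)$ be the set of members of $\mathcal L(G,A)$ that occur in strings of $W$.

The strong pumping lemma fails for MCFLs [12]. Derivations within $W$, however, branch so little that they can be pumped much like the outputs of two-way transducers [13]. Given a derivation tree of $\boldsymbol y$ and an interval $J$, the *$J$-trace* of a node is the tuple of those of its components that lie in $\boldsymbol y^J$. Their indices form an interval.

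**Lemma 4.** *For every $\kappa$ there is $B$ with the following property. Let $\boldsymbol y\in\mathcal L_W(A)$ with $\|\boldsymbol y^J\|>B$, and colour the nodes of a derivation tree of $\boldsymbol y$ with $\kappa$ colours. Then there are a node and an ancestor of the same colour whose $J$-traces $\boldsymbol\beta$ and $\boldsymbol\beta'$ satisfy:*

- *they have the same number of components, and $0<\|\boldsymbol\beta\|<\|\boldsymbol\beta'\|\le B$;*
- *for each $i$, either $\beta_i$ lies within $\beta'_i$ as a set of positions, or $\beta_i=\beta'_i$ as strings.*

*Proof.* Call the size of the trace the *weight* of a node. Form a path from the root to a leaf by always choosing a child of greatest weight, and read it upwards. The first weight is at most $s$, and a step takes weight $w$ to at most $s\max(1,w)$. If a step adds more than $sb$, then some sibling off the path has size greater than $b$. These siblings are disjoint, so there are at most $c$ such steps. Keep one node of the path for each positive weight attained.

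Define $n_{p+1}=1$ and $n_j=n_{j+1}+\kappa M_j+1$ for $j=p,\dots,0$. Here $M_j$ is the number of tuples with at most $p$ entries, each of which is a special symbol $*$ or a string of length at most $sb\,n_{j+1}$. Let $B=s^{(c+1)n_0}$. The first $(c+1)n_0$ kept nodes exist and have weight at most $B$. Among them is a run of $n_0$ consecutive nodes in which each step adds at most $sb$.

Say that a subrun has *$j$ seeds* if there are $j$ positions in its first trace that lie in different components of its last trace. They then lie in different components throughout the subrun. Let $j$ be greatest such that some subrun of $n_j$ nodes has $j$ seeds. We have $0\le j\le p$. Fix this subrun and its seeds.

Let $\nu$ be one of its last $\kappa M_j+1$ nodes, and consider the $n_{j+1}$ nodes ending with $\nu$. A seedless component of the trace of $\nu$ contains no position from the first of these traces, since such a position would be a further seed. So it has length at most $sb\,n_{j+1}$.

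Hence two of these $\kappa M_j+1$ nodes have the same colour and the same trace once seeded components are replaced by $*$. Corresponding seeded components contain the same seed, so the lower lies within the upper. □

### 3.3 Frames

A *sort* is a pair $(A,J)$, where $J$ is a nonempty interval in $\{1,\dots,\dim(A)\}$. A frame records which sorts can still be large in each gap.

**Definition 3.** A *frame* is a layout $Z$ with $\bar Z\subseteq W$ in which each gap $g$ is declared to be of one of two kinds.

- A *periodic* gap comes with a string $z\ne\lambda$ such that $Z_g\subseteq z^*$.
- A *free* gap comes with a set $\Lambda_g$ of sorts. For each sort $(A,J)\notin\Lambda_g$, only finitely many multiwords $\boldsymbol y^J$ with $\boldsymbol y\in\mathcal L_W(A)$ may occur in strings of $Z_g$.

We compare frames by the multisets of the numbers $|\Lambda_g|$ over their free gaps. The multiset order is well founded. A frame becomes *smaller* when one free gap is replaced by any finite number of gaps, each of which is periodic or has fewer sorts.

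Let $g$ be free, $(A,J)\in\Lambda_g$ and $\boldsymbol y\in\mathcal L(G,A)$. The *exit* $E(g,A,J,\boldsymbol y)$ is the regular set of those $w\in Z$ for which $\bar w$ has an occurrence of $\boldsymbol y$ whose components lying wholly within gap $g$ are exactly those with index in $J$.

A *deletion of depth $B$* is a nonempty set $d$ of addresses of the form "the $i$th letter from the left (or right) end of gap $g$", with $i\le B$. If these letters exist in $w$, then $d(w)$ is the result of removing them.

**Lemma 5.** *Given a frame $Z$, one can compute finitely many exits, and finitely many deletions $d$ with regular sets $D_d\subseteq Z$, such that:*

- *$d(w)\in Z$ and $\chi(d(w))=\chi(w)$ for all $w\in D_d$;*
- *the exits and the sets $D_d$ cover all but finitely many $w\in Z$ with $\chi(w)=1$.*

*Proof.* For a number $B$, take all exits with $\|\boldsymbol y\|\le B$ and all deletions of depth $B$. Let $D_d$ be the regular set of $w\in Z$ such that $d(w)$ is in $Z$ and is a $B$-neighbour of $w$. The first property holds, and the second is decidable by Proposition 1. It remains to show that the second holds for some $B$.

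Let $w\in Z$ with $\chi(w)=1$, and take a derivation tree of $\bar w$. Colour a node red if its yield, in its position, witnesses that $w$ lies in an exit. At any other node, Definition 3 bounds the lengths of the components that lie within free gaps, independently of $w$. The colour of such a node records its nonterminal and, for each component:

- the type with respect to $Z$ of its *span*, the factor of $w$ from its first to its last letter, markers included;
- whether it lies within a free gap, and if so the component itself.

The number of colours is independent of $w$. Let $B$ be given by Lemma 4, and suppose $|\bar w|>B$. Applying the lemma to $\langle\bar w\rangle$ gives a node $\nu$ and an ancestor $\nu'$. If they are red, then $w$ lies in one of our exits.

Otherwise, for each component of $\nu$ that lies within the corresponding component of $\nu'$, replace the larger span by the smaller. Call the result $w'$. Types are preserved, so $w'\in Z$, and in particular no marker has been removed. The yield of $\nu'$ has been replaced by that of $\nu$, so $w'$ is a shorter $B$-neighbour of $w$.

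Components within free gaps are unchanged, by the choice of colours. A letter removed from a free gap therefore belongs to a component that crosses an end of the gap, and is among its first or last $B$ letters. In a periodic gap, the old and new contents are powers of the same string, so the new content also arises by removing a prefix of length at most $B$. Thus $w'=d(w)$ for a deletion $d$ of depth $B$, and $w\in D_d$. □

### 3.4 Exchange

We now use the idea of Lemma 1 to show that reaching an exit is progress.

**Lemma 6.** *A test rooted in an exit of a frame $Z$ reduces to tests rooted in smaller frames.*

*Proof.* Let the exit be $E=E(g,A,J,\boldsymbol y)$. For each string of $E$ and each witnessing occurrence of $\boldsymbol y$, write the content of gap $g$ as $w_0x_1w_1\cdots x_nw_n$, with $n=|J|+1$. Here $w_1,\dots,w_{n-1}$ are the components of $\boldsymbol y^J$, and $w_0,w_n$ are the possibly empty parts covered by other components of $\boldsymbol y$. Enclose each $x_i$ in two new markers, and call the gaps so formed *clear*.

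These strings form a layout $Z'$ with $\bar Z'=\bar E$. In every string of $Z'$, ignoring markers, $\boldsymbol y$ has an occurrence that avoids the clear gaps. Its components with index below $J$ are to the left of all clear gaps, and those with index above $J$ are to the right. By Lemma 2 it suffices to treat a test $(X,\boldsymbol u,\boldsymbol v)$ inside $Z'$. Take types with respect to $X$.

*Pumps.* A *pump* is a pair $(\boldsymbol\beta,\boldsymbol\beta')$ of distinct multiwords with the same number of components such that:

1. for each $i$, we have $\beta'_i=\alpha_i\beta_i\gamma_i$, and $\beta'_i$ has the same type as $\beta_i$;
2. in a derivation tree of some $\boldsymbol y'\in\mathcal L(G,A)$, some node with nonterminal $A'$ and yield $\boldsymbol a$ has $J$-trace $\boldsymbol a^{J'}=\boldsymbol\beta$, and some $\boldsymbol a'\in\mathcal L(G,A')$ has $\boldsymbol a'^{J'}=\boldsymbol\beta'$.

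We fix the factorizations in condition 1. For a finite set $\Pi$ of pumps, a string or multiword is *$\Pi$-reduced* if no $\boldsymbol\beta'$ from $\Pi$ occurs in it.

There is a finite $\Pi$ such that

$$\{\,\boldsymbol y'^J\mid\boldsymbol y'\in\mathcal L_W(A),\ \boldsymbol y'^J\text{ is }\Pi\text{-reduced}\,\}\text{ is finite.}\tag{3}$$

To see this, colour each node by its nonterminal, the index interval of its $J$-trace, and the types of the components of that trace. By Lemma 4, the set of all pumps with $\|\boldsymbol\beta'\|\le B$ will do. We can also find a suitable $\Pi$, because pumps can be enumerated and (3) is decidable by Proposition 1.

*Swaps.* Suppose that a clear gap of a string of $Z'$ contains disjoint occurrences of $\boldsymbol\beta$ and $\boldsymbol\beta'$, for some pump. Then swapping them preserves $\chi$. Erase the markers and make four replacements.

1. Replace $\boldsymbol y$ by $\boldsymbol y'$. The components of $\boldsymbol a$ with index below $J'$ now occur to the left of the gap, and those with index above $J'$ to the right.
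2. These components, together with the given occurrence of $\boldsymbol\beta$, form an occurrence of $\boldsymbol a$. Replace it by $\boldsymbol a'$.
3. The components of $\boldsymbol a'$ with index outside $J'$, together with the given occurrence of $\boldsymbol\beta'$, form an occurrence of $\boldsymbol a'$. Replace it by $\boldsymbol a$.
4. The occurrence of $\boldsymbol y'$ has been restored. Replace it by $\boldsymbol y$.

Each step preserves membership in $L$, since $G$ is congruential. The net effect is the swap.

Consequently we may make swaps within any *segment* of a context $\mathsf x\in X$, meaning a maximal factor over $\Sigma$ in a clear gap. The context stays in $X$ by condition 1, and both $\chi(\mathsf x\odot\boldsymbol u)$ and $\chi(\mathsf x\odot\boldsymbol v)$ are preserved.

*Normalization.* In each segment we maintain pairwise disjoint *sinks*, at most one for each pump of $\Pi$. A sink is an occurrence of a multiword with components $\alpha_i^t\beta_i\gamma_i^t$, for some $t\ge1$. Initially there are none.

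Suppose that some $\boldsymbol\beta'$ from $\Pi$ has an occurrence in the segment that is disjoint from all sinks. If its pump has no sink, make this occurrence the sink. Otherwise swap it with the central $\boldsymbol\beta$ of the sink, which increases $t$ by one. Either step reduces the number of letters outside sinks, so the process stops.

The segment is then a concatenation of at most $p|\Pi|+1$ strings that are $\Pi$-reduced and at most $3p|\Pi|$ powers of the strings $\alpha_i,\beta_i,\gamma_i$. The test holds if and only if it holds on contexts whose segments have all been normalized in this way.

*New frames.* For a normalized $\mathsf x$, consider the content of the original gap $g$ in $\mathsf x\odot\boldsymbol u$. It consists of boundedly many segments and at most $\|\boldsymbol y\|+\|\boldsymbol u\|$ other letters. So it belongs to one of a computable finite list of products $F_1\cdots F_l$, where each $F_i$ is a set $z^*$ or the set of $\Pi$-reduced strings.

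For each product, form a layout $Z''$. Take the strings of $Z$ in which gap $g$ has content $f_1\cdots f_l$ with $f_i\in F_i$, and put markers between the $f_i$. The other gaps keep their declarations. A new gap is periodic if $F_i=z^*$, and otherwise it is free with the sorts $\Lambda_g\setminus\{(A,J)\}$.

The contents of a new free gap are $\Pi$-reduced factors of strings of $Z_g$. By (3), $Z''$ is a frame, and it is smaller than $Z$. The test holds if and only if, for each $Z''$, it holds on the regular set $\{\mathsf x\in X\mid\overline{\mathsf x\odot\boldsymbol u}\in\bar Z''\}$. That test is rooted in $Z''$. □

### 3.5 Recurrences

It remains to handle the deletions made before an exit is reached. The two sides of a test may consume a context in different orders, so we cannot simulate them in step.

**Lemma 7.** *A test inside a frame $Z$ reduces to tests rooted in exits of $Z$.*

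*Proof.* Apply Lemma 5, and let $B$ be the depth of the deletions. Let $O$ be the part of $Z$ outside the chosen exits and the sets $D_d$. Only finitely many $w\in O$ have $\chi(w)=1$.

A *comparison* consists of two $m$-contexts $\mathsf t,\mathsf t'$ and a product $C=C_1\times\dots\times C_m$ of regular sets, with $\mathsf t\odot C\subseteq Z$ and $\mathsf t'\odot C\subseteq Z$. It *holds* if $\chi(\mathsf t\odot\boldsymbol x)=\chi(\mathsf t'\odot\boldsymbol x)$ for all $\boldsymbol x\in C$. A test inside $Z$ is a finite conjunction of comparisons: group its contexts by their sequence of holes and markers and by the types of the strings between these. Conversely, a comparison is a test on the contexts $\Box x_1\Box\cdots x_m\Box$ with $\boldsymbol x\in C$.

Each coordinate of a comparison is given an alphabet $\Delta_i$ with $C_i\subseteq\Delta_i^*$, and its lengths are counted in letters of $\Delta_i$. Either $\Delta_i=\Sigma$, and the coordinate has a left and a right *end*, or $\Delta_i=\{z_i\}$ for a string $z_i\ne\lambda$, and the coordinate has a single end. Initially all coordinates have two ends.

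We decide comparisons by recursion on the total number $n$ of ends. If $n=0$, there are just two strings to parse. Let $n>0$.

*Step 1: states.* Take types with respect to $Z$, the exits, the $D_d$ and the $C_i$. A *cell* is a nonempty set consisting of all $\boldsymbol x\in\prod_i\Delta_i^*$ with prescribed componentwise types. By splitting the comparison, assume that its product is a cell.

A *state* is a pair $q=(\mathsf t,C)$, where $C$ is a cell and $\mathsf t\odot C\subseteq Z$. Put

$$S_q=\{\,\boldsymbol x\in C\mid\chi(\mathsf t\odot\boldsymbol x)=1\,\}.$$

We must decide whether $S=S'$ for the sets of two given states.

A state is *terminal* if $\mathsf t\odot C$ is contained in $O$ or in one of the exits. Each $S_q$ is an MCFL, so its emptiness is decidable. We can also decide equality of the sets of two terminal states. If one of them lies in $O$, its set is finite. Nonempty sets in different cells are different. The remaining case is a test rooted in an exit.

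A *tail* of $\mathsf t$ is a possibly empty factor over $\Sigma$ delimited by a marker on one side and a hole on the other. A state is *open* if it has a tail with fewer than $B$ letters of $\Sigma$. If a state is neither open nor terminal, then $\mathsf t\odot C\subseteq D_d$ for some $d$. This deletion removes the same positions of $\mathsf t$ for every $\boldsymbol x\in C$, and so gives a state with a shorter context and the same set. Hence deletions turn every state into an open or terminal state with the same set.

Choose $H$ greater than the lengths of the two given contexts, and greater than $B+|a|$ for all $a\in\bigcup_i\Delta_i$. Let $Q$ be the set of states whose contexts have no factor over $\Sigma$ longer than $H$. It is finite, because the numbers of holes and markers are fixed, and it is closed under the deletions just described. Let $Q_0$ be the set of open states in $Q$.

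*Step 2: a module.* Let $\Gamma$ have two consecutive factors for each two-ended coordinate, in the order of the coordinates: $\mathrm{Aff}$ for the left end, followed by its opposite group for the right end. Let $j$ be an end of coordinate $i$ and let $a\in\Delta_i$. Define $\phi_j(a)\in\Gamma$ to be $\phi(a)$ placed in the factor of $j$, or $1$ if the coordinate has a single end. For $U\subseteq\prod_i\Delta_i^*$, let $\partial_{j,a}U$ be the set of $\boldsymbol x$ that fall into $U$ when $a$ is attached to $x_i$ at the end $j$.

Let $\mathcal M$ be the free left $\mathbb Q[\Gamma]$-module with one basis element $[U]$ for each nonempty subset $U$ of a cell. Put $[\varnothing]=0$, and for arbitrary $U$ put $[U]=\sum_C[U\cap C]$, summing over cells. Define $\mathbb Q[\Gamma]$-linear operators on the basis by

$$T_j[U]=\sum_{a\in\Delta_i}\phi_j(a)\,[\partial_{j,a}U].$$

Attaching $a$ sends each cell into a single cell, so this formula holds for arbitrary $U$. The $T_j$ commute, because attachments at different ends commute, as do different factors of $\Gamma$. So $\mathcal M$ is a left module over $R=\mathbb Q[\Gamma][T_1,\dots,T_n]$.

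For $q=(\mathsf t,C)$, the element $[\partial_{j,a}S_q]$ is a computable sum of elements $[S_{q'}]$. The context of $q'$ is $\mathsf t$ with $a$ written beside the $i$th hole, and its cell is one that attaching $a$ sends into $C$. For a coordinate with a single end, $a$ may be written on either side of the hole. If $q$ is terminal, so is each $q'$. Thus the $\mathbb Q[\Gamma]$-span $\mathcal N$ of the $[S_q]$ with $q$ terminal is an $R$-submodule.

By Step 1, we can decide whether an explicitly given element of $\mathcal N$ is zero: discard empty sets, identify equal sets and add up the coefficients.

*Step 3: elimination.* For $q\in Q_0$, let $j(q)$ be an end adjacent to a short tail. Extending that tail by one letter of $\Delta_i$ gives states in $Q$. After deletions we obtain

$$T_{j(q)}[S_q]-\sum_{q'\in Q_0}c_{qq'}[S_{q'}]\in\mathcal N\qquad(c_{qq'}\in\mathbb Q[\Gamma]),\tag{4}$$

with an explicit expression for this element of $\mathcal N$. Let $r_q\in R^{Q_0}$ be the row of coefficients in (4).

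These rows are left linearly independent. Otherwise take a nontrivial relation $\sum_qP_qr_q=0$, and choose $q$ such that $P_q$ has greatest total degree in the $T_j$. Coordinate $q$ of the relation says $P_qT_{j(q)}=\sum_{q'}P_{q'}c_{q'q}$, and the left side has greater degree than the right.

Let $\delta=[S]-[S']$. Modulo $\mathcal N$, it is an integer combination of the $[S_q]$ with $q\in Q_0$. Let $r$ be its row of coefficients. By (2) and the independence of the $r_q$, there are $P\ne0$ and $P_q$ in $R$ with $Pr=\sum_qP_qr_q$. We find them by enumeration. By (4), they express $P\delta$ explicitly as an element of $\mathcal N$.

Decide whether $P\delta=0$. If not, then $S\ne S'$ and we are done. Assume from now on that $P\delta=0$.

*Step 4: locating a difference.* Write $P=\sum_{\boldsymbol e}c_{\boldsymbol e}T^{\boldsymbol e}$ with all $c_{\boldsymbol e}\ne0$. Let $\sigma(\boldsymbol e)\in\mathbb N^m$ have as its $i$th entry the sum of the exponents at the ends of coordinate $i$. Order $\mathbb N^m$ lexicographically, and let $\boldsymbol\tau$ be the greatest $\sigma(\boldsymbol e)$.

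Suppose $S\ne S'$. Let $\boldsymbol N$ be the least vector of lengths of a member of their symmetric difference, and let $\boldsymbol w$ be the lexicographically greatest member with these lengths. We show that some coordinate of $\boldsymbol w$ is short or ultimately periodic, with bounds computable from $P$.

If $N_i<\tau_i$ for some $i$, then $w_i$ is short. Otherwise let $\boldsymbol l=\boldsymbol N-\boldsymbol\tau$. For an exponent vector $\boldsymbol e$, define $\psi_{\boldsymbol e}(\boldsymbol x)\in\Gamma$ as follows. For each two-ended coordinate write $x_i=x'x''$, where $|x''|$ is the exponent of its right end. Put $\phi(x')$ in its left factor and $\phi(x'')$ in its right factor. By (A1), $\psi_{\boldsymbol e}$ is strictly increasing on multiwords with a fixed vector of lengths.

Let $\epsilon:\mathcal M\to\mathbb Q[\Gamma]$ be the $\mathbb Q[\Gamma]$-linear map that sends $[U]$ to the sum of $\psi_{\boldsymbol 0}(\boldsymbol x)$ over the $\boldsymbol x\in U$ with length vector $\boldsymbol l$. Unfolding the definitions gives

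$$\epsilon(T^{\boldsymbol e}\delta)=\sum_{\boldsymbol x\text{ of lengths }\boldsymbol l+\sigma(\boldsymbol e)}\bigl(1_S(\boldsymbol x)-1_{S'}(\boldsymbol x)\bigr)\,\psi_{\boldsymbol e}(\boldsymbol x).$$

If $\sigma(\boldsymbol e)<\boldsymbol\tau$, this is zero by the choice of $\boldsymbol N$. If $\sigma(\boldsymbol e)=\boldsymbol\tau$, it is nonzero with leading element $\psi_{\boldsymbol e}(\boldsymbol w)$.

Let $\theta_{\boldsymbol e}$ be the leading element of $c_{\boldsymbol e}$. Since $\epsilon(P\delta)=0$, the greatest of the leading elements of the summands must appear twice. So there are $\boldsymbol e\ne\boldsymbol e'$ with $\sigma(\boldsymbol e)=\sigma(\boldsymbol e')=\boldsymbol\tau$ and

$$\theta_{\boldsymbol e}\,\psi_{\boldsymbol e}(\boldsymbol w)=\theta_{\boldsymbol e'}\,\psi_{\boldsymbol e'}(\boldsymbol w).$$

The vectors $\boldsymbol e,\boldsymbol e'$ differ at the right end of some two-ended coordinate $i$. Say that $\boldsymbol e$ has the smaller exponent there. Write $w_i=yvv'$, where $|v'|$ and $|vv'|$ are the two exponents. Then $v\ne\lambda$ and $|vv'|\le\tau_i$.

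In the left factor of coordinate $i$, the equation reads $\theta\,\phi(y)\phi(v)=\theta'\phi(y)$, where $\theta,\theta'$ are the corresponding entries of $\theta_{\boldsymbol e},\theta_{\boldsymbol e'}$. By (A2), $y$ is a prefix of the base $\rho$ expansion of the unique fixed point of $\theta^{-1}\theta'$. This is one of finitely many rational numbers computable from $P$, and its expansion is ultimately periodic.

We can therefore compute finitely many restrictions such that, if $S\ne S'$, some member of the symmetric difference satisfies one of them. Each restriction either fixes the value of one coordinate, or confines a two-ended coordinate to a set $y_0z^*y_1$ with $z\ne\lambda$.

In the first case, provided that the value is in $C_i$, write it into both contexts and remove the coordinate. In the second case, replace the hole by $y_0\Box y_1$ in both contexts, replace $C_i$ by $\{x\in z^*\mid y_0xy_1\in C_i\}$, and take $\Delta_i=\{z\}$. Each resulting comparison has fewer ends, and $S=S'$ if and only if all of them hold. □

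### 3.6 Algorithm

Algorithm 1 puts the reductions together.

**Algorithm 1** Decide(Z, t), for a test t rooted in a frame Z

```
reduce t to tests inside Z                              (Lemma 2)
for each of these tests do
  reduce it to tests rooted in exits of Z               (Lemma 7)
  for each test rooted in an exit that is asked do
    reduce it to tests t' rooted in smaller frames Z'   (Lemma 6)
    answer each t' by Decide(Z', t')
  end for
end for
return the resulting answer to t
```

**Theorem 1.** *Given a congruential MCFG and a test, it is decidable whether the test holds.*

*Proof.* By Lemma 3, we may assume that the test is rooted in $\#W\#$ with $W$ thin. Declare the only gap to be free, with the set of all sorts. This is a frame. Run Algorithm 1, keeping $W$ fixed. Each call makes finitely many recursive calls, all on smaller frames. Termination and correctness follow by well-founded induction from Lemmas 2, 6 and 7. □

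The passage from congruence to equivalence follows the idea of Sénizergues [5].

**Theorem 2.** *The following problems are decidable for congruential MCFGs of arbitrary dimension and rank.*

1. *Given $G$ and multiwords $\boldsymbol u,\boldsymbol v$, is $\boldsymbol u\equiv_{\mathcal L(G)}\boldsymbol v$?*
2. *Given $G_1$ and $G_2$, is $\mathcal L(G_1)=\mathcal L(G_2)$?*

*When the answer is negative, a separating context or string can be computed.*

*Proof.* The first problem is a test on the set of all contexts.

For the second, let $L_i=\mathcal L(G_i)$, and let $s$ be the constant of $G_2$. Compute $b\ge1$ such that each nonempty $\mathcal L(G_2,A)$ has a member of size at most $b$. Consider the finitely many pairs $(\boldsymbol a,\boldsymbol a')$ from a common $\mathcal L(G_2,A)$ with $\|\boldsymbol a'\|\le b<\|\boldsymbol a\|\le sb$. Let $I$ be the regular set of strings in which no such $\boldsymbol a$ occurs. By (1), $L_2\cap I$ is finite.

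Then $L_1=L_2$ if and only if $\boldsymbol a\equiv_{L_1}\boldsymbol a'$ for all these pairs and $L_1\cap I=L_2\cap I$. The conditions are necessary because $G_2$ is congruential. If they hold, every string can be shortened to a member of $I$ by steps that preserve membership in both languages, so they are sufficient. They are decidable by the first part and Proposition 1.

Witnesses for negative answers are found by enumeration. □

### 3.7 A Computable Teacher

Theorem 2 lets a teacher answer every equivalence query on a congruential grammar. The learner of [3] may propose other grammars, but a change to its queries makes them answerable too.

We recall what we need from [3, Sections 3.2–3.6]. Fix bounds on dimension and rank, and let $L_*$ be the target. The learner's grammar $\hat G$ has nonterminals $[\![\boldsymbol v]\!]$ for $\boldsymbol v$ in a finite set $K$. Those of the form $[\![\langle w\rangle]\!]$ with $w\in L_*$ are initial. Rules of Type I are $[\![f(\boldsymbol v_1,\dots,\boldsymbol v_n)]\!]\to f([\![\boldsymbol v_1]\!],\dots,[\![\boldsymbol v_n]\!])$. Rules of Type II are $[\![\boldsymbol u]\!]\to[\![\boldsymbol v]\!]$, and are *correct* if $\boldsymbol u\equiv_{L_*}\boldsymbol v$.

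The learner makes two kinds of update, each in polynomial time.

- It enlarges $K$, given a string in $L_*\setminus\mathcal L(\hat G)$. This happens at most once per rule of the target grammar.
- It removes rules, given a context that separates the two sides of a rule of Type II. This happens at most $|K|$ times.

Its procedure FindContext obtains the latter from any context that separates $\boldsymbol v$ from a member of $\mathcal L(\hat G,[\![\boldsymbol v]\!])$. The procedure works for either direction of separation.

**Corollary 1.** *For fixed dimension and rank, congruential MCFLs are learnable in polynomial time from membership and extended equivalence queries, with polynomial time recognizers as hypotheses. Every query of the learner can be answered by an algorithm that is given a congruential grammar for the target.*

*Proof.* A *reduction step* replaces an occurrence of some $\boldsymbol u\in\mathcal L(\hat G,[\![\boldsymbol v]\!])$ with $\|\boldsymbol u\|>\|\boldsymbol v\|$ by $\boldsymbol v$. The irreducible strings form a computable regular set. Indeed, in a derivation of $\boldsymbol u$, a lowest node whose yield is larger than its label has bounded size.

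Let $V$ reduce its input by a fixed strategy until no step applies, and accept if the result is in $\mathcal L(\hat G)$. The hypothesis consists of the strings over $\Sigma$ accepted by $V$, together with certain strings outside $\Sigma^*$ that expose inconsistencies. These are the strings $(\mathsf x\odot\boldsymbol u)\#(\mathsf x\odot\boldsymbol v)$ such that $[\![\boldsymbol u]\!]\to[\![\boldsymbol v]\!]$ is of Type II and $V$ accepts exactly one of the two halves. With dimension and rank fixed, membership in the hypothesis takes polynomial time.

The hypothesis equals $L_*$ if and only if all rules of Type II are correct and every irreducible string of $L_*$ is in $\mathcal L(\hat G)$. Necessity is immediate. Conversely, if the rules are correct, then each $[\![\boldsymbol v]\!]$ derives only multiwords congruent to $\boldsymbol v$ [3, Lemma 3]. So reduction preserves membership in $L_*$, and $\mathcal L(\hat G)\subseteq L_*$. With the second condition, $V$ recognizes $L_*$ and there are no inconsistencies.

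The teacher decides the first condition by Theorem 2. It decides the second by Proposition 1, since $\mathcal L(\hat G)$ has finitely many irreducible strings. It finds counterexamples by enumeration.

Given a counterexample $w\#w'$, the learner queries both halves. Either their context separates the sides of a rule of Type II, or $V$ errs on one of them. Given a string on which $V$ errs, the learner queries all strings in its reduction. Either some step changes membership, and FindContext applies, or the last string is a counterexample to $\hat G$ that is no longer than the first. So every counterexample leads to one of the two updates, and the bounds of [3] apply. □

## 4 Conclusion

We have proved the conjecture of Kanazawa and Kappé. The proof keeps the use of irreducible contexts from [6, 7] and the algebraic approach to multitape automata from [8, 9]. Two new steps connect them. The exchange argument of Lemma 6 removes distant reductions one sort at a time. Lemma 7 compares deterministic processes whose continuations are known only through equality tests.

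The procedure uses several unbounded searches, and we give no complexity bound. In Corollary 1 the learner is efficient, but the teacher is only shown to be computable. Congruentiality of the input is assumed and is not checked.

Two questions remain. One is the complexity of equivalence for fixed dimension and rank; for deterministic automata with a fixed number of tapes, randomized polynomial time suffices [9]. The other is whether a polynomial time learner can use only congruential MCFGs as hypotheses, in which case Theorem 2 would answer its queries directly.
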